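\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand{\U}{{\mathcal U}}
\newcommand{\rr}{{\mathbb R}}
\newcommand{\e}{\varepsilon}
\def\para#1{\vskip 0.4\baselineskip\noindent{\bf #1}}
\def\qed{$\qquad \Box$}

\title{\LARGE \bf A Direct Proof of the Existence of Saddle Points in
Separable or Convex-Concave Markov Games with Absorption}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This note gives a short, self-contained proof of a theorem of Song and
Yin. A uniformly absorbing finite-state Markov game with compact real
control sets has a saddle point in ordinary controls if its transition
probabilities and running cost are continuous and either separable or
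convex-concave. We show directly that the minimizer can enforce the
lower value. No fixed point is constructed, and no minimax or dynamic
programming theorem is quoted.
\end{abstract}

\section{Introduction}

Discrete Markov games arise in pursuit problems and in numerical
methods for stochastic differential games. In these applications one
wants the upper and lower values to agree without randomizing the
controls. The main theorem of Song and Yin \cite[Theorem 3.3]{SY} says
that they do agree for a uniformly absorbing finite-state game with
compact real control sets and continuous data that are separable or
convex-concave. Their proof takes the dynamic programming equations
for both values as known, referring to \cite{KC}, and compares the two
solutions by means of Sion's minimax theorem \cite{Sion}.

The shortest complete route that we know from earlier work is
Shapley's \cite{Shapley}; see \cite{KC,PB,Yu} for terminating games
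with compact control sets. It has three parts. A minimax theorem
solves the one-step games, a fixed point of the resulting operator is
constructed, and the fixed point is verified to be the value. Since
absorption need not occur in one step, the second part calls for a
multistep or weighted-norm contraction estimate. For nonnegative
costs, one can instead solve approximating games and pass to the limit
\cite{MP,KS}.

In this note, we dispense with the construction. The lower value is
already a function on the state space, and its definition yields the
one inequality needed for the verification. We also replace the
minimax theorem by a few lines about intervals. The resulting proof
covers the full theorem and produces optimal feedback controls for
both players.

The underlying ideas are classical. Playing so that the opponent's
guarantee never improves is the argument of Gale and Stewart
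\cite{GS} for open games. Its one-player form for additive costs is
found in Strauch \cite{Strauch}. Balancing two supporting lines is a
standard device for games with convex payoff \cite{BKS}, and the use
of level sets in minimax proofs is associated with Jo\'o \cite{Joo}.
Our contribution is to combine these ideas into a proof that needs
none of the machinery above.

Section II sets up the game, and Section III proves the theorem.
Section IV, which is not needed for that proof, extends it to relaxed
and vector-valued controls. Section V closes with some remarks.

\section{Formulation}

Let $S$ be a finite set and $\partial S\subset S$ a set of absorbing
states. Player 1, the minimizer, picks actions $r\in U_1$, and player
2, the maximizer, picks actions $s\in U_2$. Here $U_1$ and $U_2$ are
nonempty compact subsets of $\rr$. Under these actions, the chain
$\{\xi_n\}$ moves from $x$ to $y$ with probability $p(x,y|r,s)$.

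A control $u_i\in\U_i(1)$ (player $i$ goes first) is a sequence of
measurable rules that determine the action $u_{i,n}$ from
$\xi_0,\ldots,\xi_n$ and both players' actions before time $n$. A
control in $\U_i(2)$ (player $i$ goes last) may also use the
opponent's action at time $n$. Thus $\U_i(1)\subset\U_i(2)$. In every
pair of controls considered, at least one player goes first. A
feedback control is a map $a:S\to U_i$, used through
$u_{i,n}=a(\xi_n)$; it belongs to $\U_i(1)$.

With $N=\min\{n:\xi_n\in\partial S\}$, the cost is
\[
W(x,u_1,u_2)=E_x\Big[\sum_{n<N}c(\xi_n,u_{1,n},u_{2,n})+g(\xi_N)\Big].
\]
The running cost $c$ and terminal cost $g$ are nonnegative in
\cite{SY}. We allow either sign, which makes the two players
symmetric. The upper and lower values are
\begin{align*}
V^+(x)&=\inf_{u_1\in\U_1(1)}\ \sup_{u_2\in\U_2(2)}W(x,u_1,u_2),\\
V^-(x)&=\sup_{u_2\in\U_2(1)}\ \inf_{u_1\in\U_1(2)}W(x,u_1,u_2).
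\end{align*}
The standing assumption is that of \cite{SY}.\footnote{The time index
in the absorption condition is left unspecified in \cite{SY}; we need
only one such index. Boundedness of $c$ is no added restriction. It is
clear under joint continuity or under (H1) below. Under (H2), a
nonnegative $c(x,r,s)$ is at most
$c(x,\min U_1,s)+c(x,\max U_1,s)$, which is continuous in $s$.}

\begin{itemize}
\item[(H0)] The cost $c$ is bounded and continuous in each action.
There are an integer $n_0\ge1$ and a number $\gamma>0$ such that
$P_x(N\le n_0)\ge\gamma$ for all $x$ and all pairs of controls.
\end{itemize}

After any initial segment of play, what remains of a control is a
control of the same class for the game started at the current state.
Applying (H0) every $n_0$ steps therefore gives
$P_x(N>kn_0)\le(1-\gamma)^k$, so
\begin{equation}\label{EN}
E_xN\le n_0/\gamma .
\end{equation}
Hence $V^+$ and $V^-$ are finite. Both equal $g$ on $\partial S$, and
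$V^-\le V^+$ because $\U_i(1)\subset\U_i(2)$. As in \cite{SY}, the
game is said to have a saddle point if $V^+=V^-$.

\section{Existence of Saddle Points}

We first prove an elementary fact about static games, and then the
theorem.

\begin{defn}
A function $f(r,s)$ is separable if it has the form $f_1(r)+f_2(s)$. A
function on a product of convex sets is convex-concave if it is convex
in $r$ and concave in $s$.
\end{defn}

\begin{lem}\label{swap}
Let $X\subset\rr$ be nonempty and compact, and let $Y$ be nonempty.
Let $f:X\times Y\to\rr$ be continuous in $r$ and either separable or
convex-concave. If $\min_r f(r,s)\le\lambda$ for every $s$, then a
single $a\in X$ satisfies $f(a,s)\le\lambda$ for every $s$.
\end{lem}

\para{Proof.} In the separable case, let $a$ minimize $f_1$. In the
convex-concave case, the sets
\[
I_s=\{r\in X:f(r,s)\le\lambda\}
\]
are nonempty compact intervals. Suppose they have no common point.
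Then some left endpoint exceeds some right endpoint, so there is a
point $z$ with one interval $I_{s'}$ strictly to its left and another
interval $I_{s''}$ strictly to its right.

Let $\ell'$ and $\ell''$ be supporting lines of the convex functions
$f(\cdot,s')$ and $f(\cdot,s'')$ at the interior point $z$. Both lines
exceed $\lambda$ at $z$. Since $\ell'\le\lambda$ on $I_{s'}$ and
$\ell''\le\lambda$ on $I_{s''}$, their slopes have opposite signs.
Thus some average $t\ell'+(1-t)\ell''$ with $0<t<1$ is a constant
greater than $\lambda$. By concavity, $s=ts'+(1-t)s''$ satisfies
\[
f(r,s)\ge t\ell'(r)+(1-t)\ell''(r)>\lambda\quad\text{for all }r\in X .
\]
So $I_s$ is empty, a contradiction. \qed

\medskip
The two alternative hypotheses of \cite{SY} are as follows.

\begin{itemize}
\item[(H1)] For all $x,y$, the functions $p(x,y|\cdot,\cdot)$ and
$c(x,\cdot,\cdot)$ are continuous and separable.
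\item[(H2)] For all $x,y$, these functions are convex-concave. (In
particular, $U_1$ and $U_2$ are intervals.)
\end{itemize}

Under (H2), the function
$-p(x,y|\cdot,\cdot)=\sum_{y'\ne y}p(x,y'|\cdot,\cdot)-1$ is
convex-concave as well. Hence $p$ is affine in each action.

\begin{thm}\label{main}
Assume (H0) and either (H1) or (H2). Then $V^+=V^-$ on $S$. Moreover,
there are feedback controls $a$ and $b$ such that
\[
W(x,a,u_2)\le V^-(x)=V^+(x)\le W(x,u_1,b)
\]
for all $x\in S$, $u_1\in\U_1(2)$, and $u_2\in\U_2(2)$.
\end{thm}

\para{Proof.} For $x\notin\partial S$, put
\[
\phi(x,r,s)=c(x,r,s)+\sum_{y\in S}p(x,y|r,s)V^-(y).
\]
This function is continuous in each action. It is separable under (H1)
and convex-concave under (H2).

\smallskip
{\it Step 1: Player 1 has a good answer to each action.} We claim that
\begin{equation}\label{each}
\min_{r\in U_1}\phi(x,r,s)\le V^-(x),
\quad x\notin\partial S,\ s\in U_2.
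\end{equation}
Fix $x$, $s$, and $\e>0$. For each $y\in S$, choose $u_2^y\in\U_2(1)$
that secures at least $V^-(y)-\e$ from $y$ against all of $\U_1(2)$.
Let $u_2\in\U_2(1)$ play $s$ at time 0 and then restart with $u_2^y$
if $\xi_1=y$. Any $u_1\in\U_1(2)$ answers $s$ with some $r$ and, if
$\xi_1=y$, continues as some $u_1^y\in\U_1(2)$. Therefore
\begin{align*}
W(x,u_1,u_2)&=c(x,r,s)\\
&\quad+\sum_{y}p(x,y|r,s)W(y,u_1^y,u_2^y)\\
&\ge\phi(x,r,s)-\e .
\end{align*}
So $V^-(x)\ge\min_r\phi(x,r,s)-\e$, and (\ref{each}) follows.

\smallskip
{\it Step 2: One answer serves for all actions.} By (\ref{each}) and
Lemma~\ref{swap}, there is $a(x)\in U_1$ with
\begin{equation}\label{all}
\phi(x,a(x),s)\le V^-(x),\quad x\notin\partial S,\ s\in U_2.
\end{equation}
Define $a$ arbitrarily on $\partial S$.

\smallskip
{\it Step 3: Using that answer at every step enforces $V^-$.} Let
player 1 use $a$ against any $u_2\in\U_2(2)$, and write
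$c_n=c(\xi_n,a(\xi_n),u_{2,n})$. On $\{n<N\}$, inequality (\ref{all})
gives
\[
E_x[c_n+V^-(\xi_{n+1})\,|\,\xi_0,\ldots,\xi_n]\le V^-(\xi_n).
\]
Integrate over $\{n<N\}$ and sum over $n<m$ to obtain
\begin{equation}\label{sum}
E_x\Big[\sum_{n<m\wedge N}c_n+V^-(\xi_{m\wedge N})\Big]\le V^-(x).
\end{equation}
Let $m\to\infty$. By (\ref{EN}), dominated convergence applies, and
$V^-(\xi_N)=g(\xi_N)$. Thus $W(x,a,u_2)\le V^-(x)$. Since
$a\in\U_1(1)$, this proves $V^+\le V^-$, and so $V^+=V^-$.

\smallskip
To obtain $b$, exchange the players and replace $(c,g)$ by $(-c,-g)$.
The hypotheses are preserved; for (H2), recall that $p$ is affine in
each action. The new game has lower value $-V^+$, so Steps 1--3 give a
feedback control $b$ with $W(x,u_1,b)\ge V^+(x)$. \qed

\section{Relaxed and Vector-Valued Controls}

The actions were required to be real only in the convex-concave case
of Lemma~\ref{swap}. Kneser's induction \cite{Kneser} removes this
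restriction. For a different elementary treatment of static games in
Euclidean spaces, see \cite{Calder}.

\begin{lem}\label{swap2}
The convex-concave case of Lemma~\ref{swap} holds for every nonempty
compact convex subset $X$ of a Hausdorff topological vector space.
\end{lem}

\para{Proof.} The sets $I_s$ are nonempty, compact, and convex.
Suppose $I_{s'}\cap I_{s''}=\emptyset$. Then
\[
\kappa=\min_{r\in X}\max\{f(r,s'),f(r,s'')\}>\lambda .
\]
The function $h(t,r)=-tf(r,s')-(1-t)f(r,s'')$ on $[0,1]\times X$ is
affine in $t$ and concave in $r$, and $\min_t h(t,r)\le-\kappa$ for
every $r$. Lemma~\ref{swap} gives one $t$ with $h(t,r)\le-\kappa$ for
all $r$. By concavity of $f$ in $s$, the set $I_{ts'+(1-t)s''}$ is
then empty, a contradiction.

So $I_{s'}$ meets every $I_s$. In other words, the hypotheses still
hold when $X$ is replaced by $I_{s'}$. Repeating this replacement
shows that any finitely many of the sets $I_s$ have a common point. By
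compactness, all of them do. \qed

\medskip
Consequently, Theorem~\ref{main} holds with the same proof for compact
sets $U_i\subset\rr^{d_i}$, taken convex in the case of (H2).

We also recover \cite[Theorem 3.6]{SY}. In the relaxed game, the
action set of player $i$ is the set ${\mathcal P}(U_i)$ of Borel
probability measures on $U_i$. The functions $p$ and $c$ are
integrated against the product of the two chosen measures.

\begin{thm}
Let $p$ and $c$ be continuous on $U_1\times U_2$, and let the
absorption condition in (H0) hold for relaxed controls. Then the upper
and lower values of the relaxed game agree, and both players have
optimal relaxed feedback controls.
\end{thm}

\para{Proof.} Each ${\mathcal P}(U_i)$ is convex and is compact under
weak convergence. The integrated $p$ and $c$ are bounded, and they are
affine and continuous in each measure. The proof of
Theorem~\ref{main} therefore applies, with Lemma~\ref{swap2} in
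Step 2. \qed

\section{Further Remarks}

The dynamic programming equations, from which \cite{SY} starts, come
out here as a consequence. Write $V=V^+=V^-$. For
$x\notin\partial S$, inequality (\ref{all}) and its counterpart for
$b$ give
\[
\phi(x,a(x),s)\le V(x)\le\phi(x,r,b(x))
\]
for all $r$ and $s$. Hence
$V(x)=\min_r\max_s\phi=\max_s\min_r\phi$. Neither uniqueness of the
solution nor convergence of value iteration was needed.

Absorption entered only through (\ref{EN}). If $c,g\ge0$, with no
terminal cost on $\{N=\infty\}$, then the equality $V^+=V^-$ remains
true when the absorption condition is replaced by finiteness of $V^-$.
Steps 1 and 2 are unchanged, and Fatou's lemma gives the limit in
(\ref{sum}). In that setting the argument provides the optimal control
$a$, but makes no claim about $b$.

Song and Yin go on to apply their theorem to Markov chain
approximations of regime-switching differential games.
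Theorem~\ref{main} can be used there in its place. Their passage to
the diffusion limit is a separate weak convergence argument, which we
have not treated.

\end{document}
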